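# Minimax Regret with Unbounded Weights and Feedback: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the minimax regret under logarithmic loss for logistic-like experts with *unbounded* weights. If the features are fixed in advance, the regret is known to be logarithmic in the number of rounds $T$. In universal compression, however, the features are computed from the past labels. We show that such *feedback* leads to a different law. For the fully connected network of $n$ stochastic binary units (the kinetic Ising model) we determine the regret up to absolute constants for every $T$. It is of order $nT$ for $T\le n$, of order $\sqrt{n^3T}$ for $n\le T\le n^3$, and of order $n^3+n^2\log T$ afterwards. We also determine the order of the logarithm of the number of trajectories that recurrent threshold networks can produce. For $W$ weights and $b$ bits of feedback per round, we prove that the worst feedback rule has regret $(1+o(1))\sqrt{2WbT}$ over a wide range of parameters. Finally, we bound the regret with feedback of an arbitrary class of experts in terms of its fixed design regret. This extends the square-root upper bound, up to logarithmic factors, to all classes of finite pseudo-dimension.**

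## I. Introduction

We consider online prediction when the features depend on the labels already seen. In round $t$ a learner observes a feature vector $\mathbf x_t\in\mathbb R^d$ and announces a distribution for a vector $\mathbf y_t\in\{0,1\}^m$ of $m$ labels. It then pays the negative logarithm of the probability that it gave to the true $\mathbf y_t$. Its regret is the excess of its total loss over that of the best expert in hindsight. Our experts treat the $m$ labels as conditionally independent, with

$$P(y_{t,i}=1\mid \mathbf x_t,\mathbf w)=p(\langle \mathbf w_i|\mathbf x_t\rangle),\qquad \mathbf w_1,\dots,\mathbf w_m\in\mathbb R^d, \tag{1}$$

where $p$ is, for example, the logistic or the probit function. There are $W=md$ weights in all.

Drmota, Jacquet, Wu and Szpankowski [13] asked how large the minimax regret is when the weights are not bounded. For $m=1$ and a generic *fixed design*, they showed that it lies between about $(d-1)\log(T/d)$ and $2d\log T$. Their lower bound counts the *splittable* label sequences, to which large weights give probability close to one. At the other extreme, an adversary who picks real features adaptively forces linear regret [16], [21].

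The sources of universal compression belong to neither case. Their features are past symbols, so they are not known in advance, but they carry only finitely many bits. The basic example is the *recurrent network*

$$m=n,\qquad \mathbf x_t=(1,\mathbf y_{t-1}),\qquad \mathbf y_0=\mathbf 0. \tag{2}$$

For logistic $p$ this is Little's model [20], also called the kinetic Ising model or logistic vector autoregression. It is a family of Markov chains with $n(n+1)$ parameters. Both the theory for bounded weights and the fixed design theory suggest a regret of order $n^2\log T$. Direct counting gives only $O(\min\{nT,\ n^3+n^2\log T\})$.

*a) Our Contribution:* We prove that the minimax regret of the network (2) satisfies

$$r_T^{\rm net}\asymp\begin{cases} nT, & T\le n,\\ \sqrt{n^3T}, & n\le T\le n^3,\\ n^3+n^2\log T, & T\ge n^3,\end{cases} \tag{3}$$

with absolute constants (Theorem 2). At $T=n^2$, for instance, the parametric rate is $n^2\log n$, direct counting gives $n^3$, and the truth is $n^{5/2}$. The splittable sequences are now the trajectories of deterministic threshold networks, and we show that there are $2^{\Theta(\min\{nT,\sqrt{n^3T},n^3\})}$ of them. For logistic weights of norm at most $R$ we find the order of the regret for all $R\ge T\ge n$ (Theorem 3). In the middle range of (3) it keeps growing until $\log R$ is of order $\sqrt{T/n}$.

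The middle range is an instance of a general law. Suppose that $\mathbf x_t$ takes at most $2^b$ values in each round. Over a wide range of parameters, the largest regret among such feedback rules is

$$(1+o(1))\sqrt{2WbT}\ \text{ bits} \tag{4}$$

(Theorem 4). The formula has a simple interpretation. To expose a binary digit of a weight by bisection, the feature must carry all the earlier digits of that weight. Exposing $k$ digits of every weight thus uses about $Wk^2/2$ of the $bT$ bits of feedback, which gives $Wk\approx\sqrt{2WbT}$. The main work is to prove that no other use of feedback does better.

Lastly, Theorem 5 bounds the regret with feedback by the fixed design regret at a shorter horizon, with no assumption on the experts. It covers tied weights and deep networks.

We do not determine the leading constant for the particular rule (2). For that rule, (4) is proved only as an upper bound.

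*b) Related Work:* Regular $W$-parameter families have regret about $(W/2)\log T$ as $T\to\infty$ [27]; see [18] for Markov sources. The study of unbounded weights in [13] was continued in [14], [15], [12], which treat random designs and locate a phase transition near $R=T$. For arbitrary fixed designs, [26] gives an algorithm with regret $O(d\log T)$, and [7] proves the sharp bound $d\log(eT/d)$. Logistic prediction with memory is analyzed in [1] for bounded weights and exogenous inputs. In none of these works on logistic experts do the labels influence the features. Sequential and fixed design regrets are compared in [29], and the corresponding scale-sensitive dimensions on finite domains are compared in [5].

Splittable sequences of a fixed design were counted by Cover [10]. Baldi and Vershynin [4] showed that recurrent threshold networks have $2^{\Theta(n^3)}$ transition maps. Bisection gives a quadratic lower bound for learning one threshold gate on adversarial Boolean inputs [23]. Single autoregressive threshold units with externally supplied prompts are studied in [19], [11]. The square-root range does not occur for a single output, where direct counting is already at least as strong as Theorem 1.

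Our proofs borrow several ideas. Counting shattered sets goes back to Pajor [25], and the count serves as a potential function in [2]. Distinguishing narrow from wide branching is familiar from list learning [24]. The proof of (4) uses cuttings [9], [17], which were brought into learning theory in [6], together with iterative reweighting [8].

## II. Problem Formulation

Logarithms are binary, $C$ denotes absolute constants, and $\asymp$ means equality up to absolute constant factors. We write $[\mathcal E]$ for the indicator of a statement $\mathcal E$. The function $p$ in (1) is any continuous distribution function on $\mathbb R$.

A *feedback rule* is a known sequence of maps $\phi=(\phi_1,\dots,\phi_T)$ that sets $\mathbf x_t=\phi_t(\mathbf y^{t-1})$, where $\mathbf y^{t}=(\mathbf y_1,\dots,\mathbf y_{t})$. It is a *$b$-bit rule* if the range $\mathcal X_t$ of each $\phi_t$ has at most $2^b$ elements. Fixed designs are the $0$-bit rules, and (2) is an $n$-bit rule. We put

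$$\mathcal U=\{(t,\mathbf x):1\le t\le T,\ \mathbf x\in\mathcal X_t\},\qquad \beta=b+\log(2T),$$

so that $|\mathcal U|+1\le2^\beta$. We call $t$ the *time* of the point $(t,\mathbf x)$.

Let $P(\mathbf y^T|\phi,\mathbf w)$ be the probability of $\mathbf y^T$ under (1). A learner is a distribution $Q$ on label sequences. By Shtarkov's identity [28], the minimax regret is

$$r_T(\phi)=\min_Q\max_{\mathbf y^T}\log\frac{\sup_{\mathbf w}P(\mathbf y^T|\phi,\mathbf w)}{Q(\mathbf y^T)}=\log S_T(\phi),$$

where

$$S_T(\phi)=\sum_{\mathbf y^T}\sup_{\mathbf w}P(\mathbf y^T|\phi,\mathbf w).$$

Clearly $r_T(\phi)\le mT$. The sequential minimax regret against an adversary who chooses the features is the supremum of $r_T(\phi)$ over the rules available to that adversary [22]. Our upper bounds therefore also apply to adversarial features from an alphabet of size $2^b$.

We use two standard facts [3]. First, for a fixed function $\theta$ and $f$ ranging over a $d$-dimensional space of real functions, the indicators $[f>\theta]$ have VC-dimension at most $d$. Second, by Sauer's lemma, a class of VC-dimension at most $d$ has at most $(M+1)^d$ restrictions to $M$ points. By convention, every nonempty class shatters the empty set, and the empty class shatters nothing.

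## III. Main Results

### A. Splittable Sequences with Feedback

Given thresholds $\theta\in\mathbb R^{T\times m}$, call $\mathbf y^T$ *$\theta$-splittable* if some $\mathbf w$ satisfies

$$(2y_{t,i}-1)\big(\langle\mathbf w_i|\phi_t(\mathbf y^{t-1})\rangle-\theta_{t,i}\big)>0\quad\text{for all }t,i. \tag{5}$$

Let $\mathcal{SP}(\phi,\theta)$ be the set of these sequences, and let $\mathcal{SP}(\phi)=\mathcal{SP}(\phi,0)$ be the set of *splittable* sequences. For a fixed design, the first inequality below is the argument of [13], and an upper bound through hyperplane arrangements appears in [7].

**Lemma 1.** *For every feedback rule,*
$$|\mathcal{SP}(\phi)|\le S_T(\phi)\le\max_\theta|\mathcal{SP}(\phi,\theta)|.$$

*Proof.* If (5) holds with $\theta=0$, then $P(\mathbf y^T|\phi,\lambda\mathbf w)\to1$ as $\lambda\to\infty$. This gives the first inequality.

Now draw the $\theta_{t,i}$ independently with distribution function $p$. For fixed $\mathbf y^T$ and $\mathbf w$, the event (5) has probability $P(\mathbf y^T|\phi,\mathbf w)$. Hence $\sup_{\mathbf w}P(\mathbf y^T|\phi,\mathbf w)\le\Pr\{\mathbf y^T\in\mathcal{SP}(\phi,\theta)\}$. Summing over $\mathbf y^T$ gives $S_T(\phi)\le\mathbf E|\mathcal{SP}(\phi,\theta)|$. □

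Fix $\theta$. Let $F_i$ be the class of functions $(t,\mathbf x)\mapsto[\langle\mathbf v|\mathbf x\rangle>\theta_{t,i}]$ on $\mathcal U$, with $\mathbf v\in\mathbb R^d$. Let $F_i(\mathbf y^t)$ consist of those $f\in F_i$ with $f(s,\mathbf x_s)=y_{s,i}$ for all $s\le t$.

We count shattered sets, but only those whose points are shared by many labels. Fix a real number $g\in(0,m]$. A tuple $A=(A_1,\dots,A_m)$ of subsets of $\mathcal U$ is *dense* if every point of $\bigcup_iA_i$ lies in more than $g$ of the sets. Let $\mathcal A(\mathbf y^t)$ be the family of dense tuples such that all their points have time greater than $t$ and $F_i(\mathbf y^t)$ shatters $A_i$ for every $i$. Define

$$\Phi(\mathbf y^t)=\sum_{A\in\mathcal A(\mathbf y^t)}2^{|A|},\qquad |A|=\sum_i|A_i|.$$

**Lemma 2.** *For every $\mathbf y^{t-1}$ we have $\sum_{\mathbf y_t}\Phi(\mathbf y^t)\le2^g\,\Phi(\mathbf y^{t-1})$.*

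*Proof.* The value at $u=(t,\phi_t(\mathbf y^{t-1}))$ divides each $F_i(\mathbf y^{t-1})$ into two parts, and $y_{t,i}$ selects one of them. Take a tuple $A$ that lies in $\mathcal A(\mathbf y^t)$ for some $\mathbf y_t$. Let $I$ be the set of indices $i$ for which both parts shatter $A_i$. For $i\notin I$ exactly one part does. So $A$ lies in $\mathcal A(\mathbf y^t)$ for exactly $2^{|I|}$ vectors $\mathbf y_t$, and it contributes $2^{|A|+|I|}$ to the left side.

If $|I|\le g$, put $A'=A$. Otherwise, obtain $A'$ by adding $u$ to $A_i$ for every $i\in I$. In both cases $A'$ is dense, it belongs to $\mathcal A(\mathbf y^{t-1})$, and $2^{|A|+|I|}\le2^g2^{|A'|}$. The map $A\mapsto A'$ is injective, since deleting $u$ inverts it. □

**Theorem 1.** *For every $b$-bit rule $\phi$ and every $g\in(0,m]$,*

$$r_T(\phi)\le gT+\frac{W\beta}{g}+W\log\frac{2em}{g}. \tag{6}$$

*Moreover, $r_T(\phi)\le W\beta$.*

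*Proof.* Fix $\theta$. If $\mathbf y^T$ is $\theta$-splittable, then $\mathcal A(\mathbf y^T)$ contains the tuple of empty sets, so $\Phi(\mathbf y^T)\ge1$. Lemma 2 gives $|\mathcal{SP}(\phi,\theta)|\le2^{gT}\Phi(\emptyset)$.

A tuple $A\in\mathcal A(\emptyset)$ has $|A_i|\le d$ for all $i$, so $|A|\le W$. By density, $\bigcup_iA_i$ has at most $W/g$ points, and there are at most $2^{\beta W/g}$ choices for this union. Given the union, $A$ is specified by at most $W$ out of at most $mW/g$ pairs (point, index). This leaves at most $(em/g)^W$ choices. Therefore $\Phi(\emptyset)\le2^{\beta W/g}(2em/g)^W$, and (6) follows from Lemma 1.

For the last claim, note that a tuple in $F_1\times\dots\times F_m$ is consistent with only one label sequence, and that $|F_i|\le2^{\beta d}$ by Sauer's lemma. □

For $g=\sqrt{W\beta/T}$, the first two terms of (6) add up to $2\sqrt{W\beta T}$. If this $g$ exceeds $m$, then already $mT\le\sqrt{W\beta T}$.

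### B. Recurrent Networks

We now turn to the rule (2), and denote its regret by $r_T^{\rm net}$ and its splittable sequences by $\mathcal{SP}_T^{\rm net}$. The *activation* $\langle\mathbf w_i|\mathbf x_t\rangle$ of unit $i$ can be any affine function of $\mathbf y_{t-1}$. Along a splittable sequence, a unit is on exactly when its activation is positive.

We store a counter $c\in\{0,\dots,M-1\}$ in the $M-1$ units $[c=v]$, $v\ge1$. The value zero is then the all-zero pattern. Every real function of the counter is affine in its units:

$$f(c)=f(0)+\sum_{v\ge1}(f(v)-f(0))[c=v]. \tag{7}$$

Functions of a counter in the activations below are always understood through (7).

*a) Lower Bound:* We build a network that reads out its own weights by running many bisections in parallel.

**Lemma 3.** *Let $G,k,J$ be positive integers and $N=Gk$. Assume that $J\le N\le n/11$ and $2k^2J-1\le T$. Then there are at least $2^{NJk}$ splittable sequences. Each is produced by weights in $[-5,5]$ for which all activations have absolute value at least $2^{-k-1}$.*

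*Proof.* Choose numbers $\alpha_{s,v,j}\in(0,1)$ that are odd multiples of $2^{-k-1}$, for $1\le s\le G$, $0\le v<k$ and $0\le j<J$. Each is determined by its first $k$ binary digits, so there are $2^{NJk}$ choices. We construct a network whose trajectory displays all of these digits at fixed positions.

The network has *state units*, which read only work units, and *work units*, which read only state units. The state units hold three counters $\ell,\rho\in\{0,\dots,k-1\}$ and $j\in\{0,\dots,J-1\}$. They also hold $G$ registers $(z_{s,0},\dots,z_{s,k-1})$. We maintain the following invariant for $0\le\tau<k^2J$:

> At time $2\tau$ the counters satisfy $\tau=\ell+k\rho+k^2j$, and register $s$ holds the first $\ell$ digits of $\alpha_{s,\rho,j}$ followed by zeros.

It holds for $\tau=0$ because $\mathbf y_0=\mathbf 0$. There are three kinds of work units.

1. For each $s$ and $v$ there is a query unit $q_{s,v}$ with activation
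$$\alpha_{s,v,j}-\sum_{a=0}^{k-1}z_{s,a}2^{-a-1}-2^{-\ell-1}-[\rho\ne v].$$
Under the invariant, $q_{s,v}$ is off at time $2\tau+1$ if $v\ne\rho$, while $q_{s,\rho}$ equals the $(\ell+1)$st digit of $\alpha_{s,\rho,j}$.

2. Each register unit and each unit of the counter $\ell$ has a copy. Its activation is the copied bit minus $\frac12$.

3. Put $e_\rho=[\ell\ne k-1]$ and $e_j=[\ell\ne k-1]+[\rho\ne k-1]$. A counter $c\in\{\rho,j\}$ must advance exactly when $e_c=0$. For each nonzero value $v$ of $c$ there are two units, with activations
$$2[c=v]+e_c-\tfrac52\qquad\text{and}\qquad[c=v-1]-e_c-\tfrac12.$$
The first is on when $c$ stays at $v$, and the second when $c$ advances to $v$.

The state units are updated from the work units as follows. For $c\in\{\rho,j\}$, the activation of $[c=v]$ is the sum of its two units of kind 3, minus $\frac12$. The activation of $[\ell=v]$ is $[\ell=v-1]-\frac12$, computed from the copies. A counter that advances past its last value thus returns to zero. The activation of $z_{s,a}$, computed from the copies and the query units, is

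$$2z_{s,a}+[\ell=a]+\sum_vq_{s,v}-3[\ell=k-1]-\tfrac32 .$$

If $\ell<k-1$, this keeps the old digits and writes the new digit in position $\ell$. If $\ell=k-1$, it clears the register. Hence the invariant passes from $\tau$ to $\tau+1$. The values of state units at odd times and of work units at even times do not enter this computation.

Every digit appears by time $2k^2J-1$, so different choices of $\alpha$ give different trajectories. We used at most $4N$ state units and $7N$ work units. The remaining units get activation $-\frac12$.

For every input in $\{0,1\}^n$, each query activation is an odd multiple of $2^{-k-1}$, and every other activation is an odd multiple of $\frac12$. The bound on the weights follows from (7). □

**Lemma 4.** *If $n$ is large enough and $T\ge n^3$, then $r_T^{\rm net}\ge\frac14\lfloor n/2\rfloor^2\log T$.*

*Proof.* Let $\nu=\lfloor n/2\rfloor$. Run a counter $c$ modulo $\nu$, using the activations $\lambda([c=v-1]-\frac12)$. Give each of $\nu$ further units an activation that is an arbitrary function of $c$. Give all other units the activation $-\lambda/2$.

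Restrict the Shtarkov sum to sequences in which the counter is correct and the other units are off, and let $\lambda\to\infty$. What remains is a product of $\nu^2$ Shtarkov sums of Bernoulli sources, one for each free unit and each counter value. Each has length $M\ge\lfloor T/\nu\rfloor\ge T^{2/3}$. By Stirling's formula, each is at least

$$\sum_{M/3\le a\le2M/3}\binom Ma\Big(\frac aM\Big)^a\Big(1-\frac aM\Big)^{M-a}\ge\frac{\sqrt M}{C}\ge T^{1/4}. \qquad\square$$

*b) Matching Bounds:* We can now prove the first main result. In the next two theorems $n_0$ is an absolute constant.

**Theorem 2.** *For all $n\ge n_0$ and $T\ge1$, the regret $r_T^{\rm net}$ satisfies (3), with constants that do not depend on $p$. Furthermore,*
$$\log|\mathcal{SP}_T^{\rm net}|\asymp\min\{nT,\ \sqrt{n^3T},\ n^3\}.$$

*Proof.* We start with the upper bounds. Here $m=b=n$ and $W=n(n+1)$. The bound $nT$ is trivial, and $W\beta=O(n^3+n^2\log T)$. For $n\le T\le n^3$ we have $\beta=O(n)$. Put $\kappa=\sqrt{T/n}\ge1$ and $g=n/\kappa$ in (6). This gives

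$$r_T^{\rm net}\le n^2\kappa+(n+1)\kappa\beta+W\log(2e\kappa)=O(n^2\kappa)=O(\sqrt{n^3T}).$$

By Lemma 1, these bounds also apply to $\log|\mathcal{SP}_T^{\rm net}|$. That quantity is moreover $O(n^3)$, since each unit computes one of at most $(2^n+1)^{n+1}$ threshold functions.

For the lower bounds we use Lemma 3. If $T\le n$, take $k=1$, $G=\lfloor n/11\rfloor$ and $J=\min\{G,\lceil T/2\rceil\}$. This gives $\log|\mathcal{SP}_T^{\rm net}|\ge nT/484$.

If $T\ge n$, let $k$ be any integer with $1\le k\le\min\{n/11,\sqrt{T/n}\}$. Take $G=\lfloor n/(11k)\rfloor$ and $J=N=Gk\ge n/22$. Then

$$\log|\mathcal{SP}_T^{\rm net}|\ge n^2k/484. \tag{8}$$

The largest admissible $k$ gives the claim for $\mathcal{SP}_T^{\rm net}$. Lemmas 1 and 4 then complete the proof of (3). □

For $T\le n^3$, the minimax *expected* redundancy has the same order. Indeed, every $Q$ gives probability at most $1/|\mathcal{SP}_T^{\rm net}|$ to some splittable sequence, and the point mass at that sequence is a limit of sources in the class.

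*c) Finite Weights:* Let $r_T^{\rm net}(R)$ denote the regret when $\|\mathbf w_i\|_2\le R$ for every $i$.

**Theorem 3.** *For the logistic function and $R\ge T\ge n\ge n_0$,*
$$r_T^{\rm net}(R)\asymp n^2\min\{\sqrt{T/n},\ n+\log T,\ \log R\}.$$

*Proof.* The first two upper bounds follow from (3). For the third, round each weight toward zero to a multiple of $1/(WT)$. Each activation changes by at most $1/(nT)$, so the likelihood changes by a factor of at most $e$. Hence $S_T\le e(2RWT+1)^W$, and the regret is $O(n^2\log R)$.

For the lower bound, use the networks behind (8) with
$$k=\big\lfloor\min\{n/11,\ \sqrt{T/n},\ \tfrac14\log R\}\big\rfloor,$$
and multiply their weights by $2^{k+1}\ln(2nT)$. The norms are at most $10\sqrt{R+1}\,R^{1/4}\ln(2R^2)\le R$. Each label of the intended trajectory has conditional probability at least $1-1/(2nT)$, so the trajectory has probability at least $\frac12$. Thus $r_T^{\rm net}(R)\ge n^2k/484-1$, which suffices if $\log T\le n$.

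If $\log T>n$, repeat the proof of Lemma 4 with $\lambda=2\ln(2nT)$. This loses at most one bit. Only Bernoulli parameters in $[\frac13,\frac23]$ were used there, so all norms are $O(\sqrt n\log T)$ and hence at most $R$. We obtain $r_T^{\rm net}(R)=\Omega(n^2\log T)$, as required. □

### C. The Leading Constant

We return to general $m$, $d$ and $b\ge1$, and put

$$k=\sqrt{2bT/W},\qquad\Lambda=\log(2mdbT).$$

*a) Upper Bound:* The idea is to describe the weights coarsely, in such a way that few labels remain undetermined whichever features occur.

We identify a hyperplane with an affine function that defines it. It *crosses* a simplex if this function takes both a positive and a negative value there. Hyperplanes in $\mathbb R^d$ are in *general position* if any $d$ of their normals are linearly independent and no $d+1$ of them have a common point. The next lemma is the classical construction of cuttings [9]. We include the proof because we need the dependence on $d$.

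**Lemma 5.** *Let $\Delta\subset\mathbb R^d$ be a $d$-simplex. Let $\mu$ be a probability measure on finitely many hyperplanes which, together with the facet hyperplanes of $\Delta$, are in general position. For $0<\varepsilon\le1$, one can cover $\Delta$ by at most*
$$\big(Cd^3\varepsilon^{-1}\log(2d/\varepsilon)\big)^d$$
*closed $d$-simplices, each crossed by a set of hyperplanes of measure at most $\varepsilon$.*

*Proof.* The sets $\{a:a(\mathbf v)>0>a(\mathbf v')\}$ of affine functions, for $\mathbf v,\mathbf v'\in\mathbb R^d$, are intersections of two halfspaces in $\mathbb R^{d+1}$. They therefore have VC-dimension $O(d)$. Put $\varepsilon'=\varepsilon/(d(d+1))$. By the $\varepsilon$-net theorem [17], there is a net of $M=O((d/\varepsilon')\log(2d/\varepsilon'))$ of our hyperplanes that meets every such set of measure greater than $\varepsilon'$.

Cut $\Delta$ by the net, and take the barycentric subdivision of every cell. The resulting simplices correspond to complete flags of faces. There are at most $\binom{M+d+1}{d}$ vertices, and by general position each lies in at most $2^dd!$ flags. So there are at most $(2(M+d+1))^d$ simplices.

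No hyperplane of the net strictly separates two vertices of the same simplex. A union bound over the $d(d+1)$ ordered pairs of its vertices shows that the crossing hyperplanes have measure at most $\varepsilon$. □

**Lemma 6.** *Every $b$-bit rule satisfies*
$$r_T(\phi)\le\sqrt{2WbT}+CW\big(\sqrt{k\Lambda}+\Lambda\big).$$

*Proof.* By Lemma 1, it is enough to encode the sequences in $\mathcal{SP}(\phi,\theta)$ for a fixed $\theta$. Choose one witness $\mathbf w$ of (5) for each sequence, and a simplex $\Delta$ that contains all the vectors $\mathbf w_i$ so chosen. For $u=(t,\mathbf x)\in\mathcal U$ let $a_{u,i}(\mathbf v)=\langle\mathbf v|\mathbf x\rangle-\theta_{t,i}$. The witnesses satisfy finitely many strict inequalities. We may therefore perturb the $a_{u,i}$ into general position, jointly with the facets of $\Delta$, and keep all these inequalities.

Set
$$E=\lceil\sqrt{k/\Lambda}\rceil,\qquad\delta=k/E,\qquad\varepsilon=2^{-\delta}/(mET).$$
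Since $E,\delta\le\sqrt{2bT}+1$, the covers of Lemma 5 have at most $2^{d(\delta+L)}$ simplices, with $L=O(\Lambda)$. Fix one cover for each measure.

*Choosing simplices.* Given a sequence and its witness, perform $E$ passes, each with steps $i=1,\dots,m$. Keep a count $c(u)$ for every $u\in\mathcal U$, initially zero. Step $i$ of pass $j$ is as follows.

1. Give the hyperplane $a_{u,i}$ probability proportional to $2^{\delta c(u)}$.
2. From the cover for this measure, select a simplex $\sigma_{j,i}$ containing $\mathbf w_i$.
3. Add one to $c(u)$ for every $u$ such that $a_{u,i}$ crosses $\sigma_{j,i}$.

The counts depend only on the simplices selected earlier, so a decoder can reproduce each cover. The first $j$ passes can thus be described with $jW(\delta+L)+1$ bits.

*Counting undetermined labels.* Each step multiplies $\sum_u2^{\delta c(u)}$ by at most $1+2^\delta\varepsilon=1+1/(mET)$. At the end this sum is at most $e^{1/T}T2^b$. Let $u_t=(t,\mathbf x_t)$ be the points visited by our sequence. By the inequality of arithmetic and geometric means,

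$$2^{\delta\sum_tc(u_t)/T}\le\frac1T\sum_t2^{\delta c(u_t)}\le e^{1/T}2^b .$$

Let $N_j$ be the number of pairs $(t,i)$ for which $a_{u_t,i}$ crosses $\sigma_{j,i}$. Then

$$\sum_{j=1}^EN_j=\sum_tc(u_t)\le\frac{bT+2}{\delta}. \tag{9}$$

*Encoding.* For any $j$, we can encode the sequence by $j$, the first $j$ passes, and the labels of these $N_j$ pairs in order. The decoder works round by round and computes $u_t$ from the labels it already has. If $a_{u_t,i}$ crosses $\sigma_{j,i}$, it reads $y_{t,i}$ from the code. Otherwise the sign of $a_{u_t,i}(\mathbf w_i)\ne0$ is determined by $\sigma_{j,i}$, and so is $y_{t,i}$.

The code has length at most $\log E+jW(\delta+L)+N_j+2$. Use the best $j$ for each sequence. Its length is at most the average over $j$, which by (9) is at most

$$\frac{E+1}{2}W(\delta+L)+\frac{bT+2}{k}+\log E+2=\frac{Wk}{2}+\frac{bT}{k}+O\big(W(\sqrt{k\Lambda}+\Lambda)\big).$$

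Here we used $2/k\le2W$. Finally, $Wk/2+bT/k=\sqrt{2WbT}$. □

*b) Lower Bound:* Bisection attains this constant if the features carry only digits that are already known.

**Lemma 7.** *Let $K$ and $G$ be integers with $1\le K<b$ and $1\le G\le\min\{m,d-1\}$. If*
$$\frac{WK^2}{2(b-K)}+\frac{2WK}{G}\le T, \tag{10}$$
*then some $b$-bit rule has $\log|\mathcal{SP}(\phi)|\ge m(d-G)K$.*

*Proof.* Let the first $d-G$ coordinates of $\mathbf w_i$ be arbitrary odd multiples $\alpha_{i,j}\in(0,1)$ of $2^{-K-1}$. Call coordinate $d-G+1+(i\bmod G)$ the *slot* of $i$. Let $\mathbf w_i$ equal $-1$ in its slot and zero in the other slots.

The rule works in stages $\ell=0,\dots,K-1$. Put $g_0=G$ and $g_\ell=\min\{G,\lfloor b/\ell\rfloor\}$ for $\ell\ge1$. In stage $\ell$, divide the $m$ indices into $\lceil m/g_\ell\rceil$ blocks of at most $g_\ell$ consecutive indices. Indices in one block have different slots.

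Spend one round on each block and each $j\le d-G$. In this round the feature equals $1$ in coordinate $j$. In the slot of each $i$ in the block, it equals $2^{-\ell-1}$ plus the number formed by the first $\ell$ digits of $\alpha_{i,j}$, as read from the labels of earlier stages. It is zero elsewhere. The $i$th label is then the next digit of $\alpha_{i,j}$. The feature takes at most $2^{\ell g_\ell}\le2^b$ values.

Since $1/g_\ell\le1/G+\ell/(b-K)$ and $d\le W/G$, the number of rounds is at most the left side of (10). In any remaining rounds use the first unit vector. All activations are odd multiples of $2^{-K-1}$, so the label sequence is splittable. It determines all the $\alpha_{i,j}$. □

Together, the last two lemmas give the precise form of the law.

**Theorem 4.** *Let $m,d,b,T$ vary so that*
$$\Lambda+\frac{b}{\min\{m,d\}}=o(k)\qquad\text{and}\qquad k=o(b).$$
*Then, with the supremum over all $b$-bit rules,*
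$$\sup_\phi r_T(\phi)=(1+o(1))\sqrt{2WbT}.$$

*Proof.* The upper bound is Lemma 6, because $\sqrt{2WbT}=Wk$.

For the lower bound, fix $\eta\in(0,1)$ and take $K=\lfloor(1-\eta)k\rfloor$ and $G=\lceil\sqrt{\min\{m,d\}\,b/k}\rceil$. Then $b/k=o(G)$ and $G=o(\min\{m,d\})$. Since $T=Wk^2/(2b)$, the left side of (10) equals $((1-\eta)^2+o(1))T$. Lemmas 1 and 7 give a rule with regret at least $(1-\eta-o(1))Wk$. Now let $\eta\to0$. □

For $m=b=n$ and $d=n+1$, the conditions hold when $n\log^2n=o(T)$ and $T=o(n^3)$. In this range we get $r_T^{\rm net}\le(1+o(1))\sqrt{2n^3T}$.

### D. An Upper Bound for Arbitrary Classes

So far each label had its own weight vector. Now let $\mathcal H$ be any nonempty class of conditional distributions $h(y|\mathbf x)$ on a label set of size at most $2^m$. The feature space is arbitrary. Define $r_T(\mathcal H|\phi)$ by the Shtarkov sum as before. Let $r_D^*(\mathcal H)$ be the supremum of the fixed design regret over all designs of length $D$.

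Fix an integer $D\ge1$ and put $\lambda=2^{r_D^*(\mathcal H)/D}\ge1$. For $F\subseteq\mathcal H$ and $v\in[0,1]$, write

$$F_{\mathbf x,y,v}=\{h\in F:h(y|\mathbf x)>v\}.$$

We define recursively when $F$ *supports* a list of features. It supports the empty list if $F\ne\emptyset$. It supports $(\mathbf x_1,\dots,\mathbf x_s)$ if

$$\sum_y\int_0^1\big[F_{\mathbf x_1,y,v}\text{ supports }(\mathbf x_2,\dots,\mathbf x_s)\big]\,dv>\lambda. \tag{11}$$

By induction, this property is preserved when $F$ is enlarged. In particular, each integrand in (11) is nonincreasing in $v$.

**Lemma 8.** *Every list supported by $\mathcal H$ has length less than $D$.*

*Proof.* We claim that if $F$ supports a list of length $s$, then the Shtarkov sum of $F$ on that fixed design is at least $\lambda^s$, with strict inequality for $s\ge1$. The case $s=0$ is clear.

For $s\ge1$, let $v_y$ be the integral in (11). If $v<v_y$, the induction hypothesis applies to $F_{\mathbf x_1,y,v}$. So the label sequences that begin with $y$ contribute at least $v\lambda^{s-1}$. The whole sum is therefore at least $\lambda^{s-1}\sum_yv_y>\lambda^s$.

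By the choice of $\lambda$, no list of length $D$ is supported. Every suffix of a supported list is supported, so no longer list is supported either. □

**Theorem 5.** *For every class $\mathcal H$, every $b$-bit rule $\phi$ and every integer $D\ge1$,*
$$r_T(\mathcal H|\phi)\le\frac TD\,r_D^*(\mathcal H)+(D-1)(\beta+m).$$

*Proof.* Let $\Psi_t(F)=\sum_A2^{m|A|}$. Here $A$ runs over the lists of points of $\mathcal U$ whose times are strictly increasing and greater than $t$, and whose features are supported by $F$. We first show that, for $\mathbf x\in\mathcal X_t$,

$$\sum_y\int_0^1\Psi_t(F_{\mathbf x,y,v})\,dv\le\lambda\,\Psi_{t-1}(F). \tag{12}$$

A list $A$ contributes $2^{m|A|}\gamma$ to the left side, where
$$\gamma=\sum_y\int_0^1[F_{\mathbf x,y,v}\text{ supports }A]\,dv\le2^m.$$
If $0<\gamma\le\lambda$, then $F$ supports $A$, and we charge the contribution to $A$. If $\gamma>\lambda$, then $F$ supports the list obtained by placing $(t,\mathbf x)$ in front of $A$. We charge the contribution to that list, whose weight is $2^{m(|A|+1)}$. No list is charged twice, and none is charged more than $\lambda$ times its weight. This proves (12).

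For a given prefix $y^t$, let
$$Z_t(F)=\sum_{y_{t+1},\dots,y_T}\ \sup_{h\in F}\prod_{s>t}h(y_s|\mathbf x_s),$$
where the features follow $\phi$ and $\sup\emptyset=0$. For every function $\psi\ge0$ on $\mathcal H$,

$$\sup_{h\in F}h(y|\mathbf x)\psi(h)\le\int_0^1\sup_{h\in F_{\mathbf x,y,v}}\psi(h)\,dv .$$

Hence $Z_{t-1}(F)\le\sum_{y_t}\int_0^1Z_t(F_{\mathbf x_t,y_t,v})\,dv$. Since $Z_T=\Psi_T$, backward induction with (12) gives $Z_0(\mathcal H)\le\lambda^T\Psi_0(\mathcal H)$. By Lemma 8,

$$\Psi_0(\mathcal H)\le(1+2^m|\mathcal U|)^{D-1}\le2^{(D-1)(\beta+m)}.$$

As $r_T(\mathcal H|\phi)=\log Z_0(\mathcal H)$, the theorem follows. □

**Corollary 1.** *Suppose that the experts predict $m$ conditionally independent binary labels, and that the functions $(\mathbf x,i)\mapsto h(y_i=1|\mathbf x)$ have pseudo-dimension at most $V\ge1$. Then every $b$-bit rule satisfies*
$$r_T(\mathcal H|\phi)\le2\sqrt{V(\beta+m)\,T\log(2mT)}.$$

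*Proof.* Repeat the proof of the upper bound in Lemma 1, now comparing the predicted probabilities with independent uniform thresholds. Together with Sauer's lemma, this gives $r_D^*(\mathcal H)\le V\log(mD+1)$.

Take $D=\lceil\sqrt{VT\log(2mT)/(\beta+m)}\rceil$. If $D\le T$, apply Theorem 5. If $D>T$, the claimed bound exceeds the trivial bound $mT$. □

For the network (2) with $n\le T\le n^3$, the corollary gives $O(\sqrt{n^3T\log n})$. By Theorem 2, neither the corollary nor Theorem 5, optimized over $D$, can be improved in this range by more than a factor $O(\sqrt{\log n})$.
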